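# Quickest Detection of an Exploding Process: The Minimax Delay up to a Vanishing Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential detection of a change from i.i.d. data to an exploding process, whose densities increase in the likelihood ratio order, is considered. The exploding cumulative sum (EX-CUSUM) algorithm is known to be minimax to first order. Here the minimax delays of Lorden and Pollak are determined up to an additive $o(1)$. The only assumptions are that the Kullback–Leibler divergences are bounded and that the limiting log-likelihood ratio is non-arithmetic. Both delays are attained, to this accuracy, by a weighted version of EX-CUSUM. The limiting excess delay of EX-CUSUM itself is identified. It is strictly positive for every bounded, non-constant Gaussian mean profile, so the algorithm is not exactly optimal. With no moment or growth condition, the excess is shown to lie below an explicit constant at every false alarm level.

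## 1. Introduction

In quickest change detection, observations arrive one at a time and their law changes at an unknown instant. The aim is to raise an alarm soon after the change while keeping the mean time to a false alarm above a level $\gamma$. When the change is caused by an approaching object, the signal keeps strengthening after its onset. Brucks, Banerjee and Mishra [2] modeled this by an *exploding process* and proposed the EX-CUSUM algorithm.

Their main result [2, Theorem 5.7] assumes bounded fourth central moments of the log-likelihood ratios and a finite, positive Cesàro limit $I$ of the Kullback–Leibler divergences. It states that the delay of EX-CUSUM and the minimax delays of Lorden [11] and Pollak [15] all equal $(1+o(1))\log\gamma/I$. Exact optimality was left open.

To our knowledge, the other minimax results for post-change laws that evolve with the time since the change are also of first order. Yakir, Krieger and Pollak [22] treat regression. Liang, Tartakovsky and Veeravalli [10] extend Lai's theory [9] to nonlinear growth of information. Huang, Lee and Xie [7] allow unknown profiles. (A different, robust formulation is studied in [6].) These papers do not require likelihood ratio ordering, but they leave the additive error unbounded.

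Much more is known for i.i.d. post-change data. There CUSUM solves Lorden's problem exactly [13], and Pollak's problem has been solved up to $o(1)$ [15, 20] and recently characterized at finite $\gamma$ [19].

In this paper we reach $o(1)$ accuracy for exploding processes. Let $t(a)$ be the mean time that the post-change log-likelihood ratio takes to exceed $a$.

1. If $I<\infty$ and a non-arithmetic condition holds, then Pollak's minimax delay, Lorden's minimax delay and the delay of EX-CUSUM each equal
$$t(\log\zeta\gamma)-K/I+o(1),$$
with $K=K_P,K_L,K_C$ respectively (Theorem 5.5). Here $\zeta$ is an overshoot constant, $K_P$ is a posterior entropy of the change point, and $K_L$ is the value of a convex program. No moment beyond the first is needed.
2. Under a simple condition, $K_C<K_L$ (Theorem 5.6). This answers the question of exact optimality in the negative.
3. For every exploding process, including those with $I=\infty$, EX-CUSUM is within an explicit constant of both minimax delays for every $\gamma$ (Theorem 4.2).

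## 2. Model and Problem Formulation

### 2.1 Data Model

Let $g,f_0,f_1,\dots$ be densities with respect to a $\sigma$-finite measure on $\mathbb R$, all positive on the same set. Put $f_j=g$ for $j<0$. Following [2], we assume throughout that
$$h_j=\log(f_j/f_{j-1})\quad\text{is a nondecreasing function for every } j\ge0,$$
and that $f_j\ne g$ for some $j$. In particular, the $f_j$ increase stochastically.

Let $\ell_j=\log(f_j/g)$, and let $Z_0,Z_1,\dots$ be independent, with $Z_j$ distributed as $\ell_j(X)$ for $X\sim f_j$. Define
$$D_j=\mathsf EZ_j,\quad G_n=\sum_{j=0}^{n-1}D_j,\quad \rho_j=\int\!\sqrt{f_jg},\quad r_n=\prod_{j=0}^{n-1}\rho_j,\quad \Gamma=\sum_{k\in\mathbb Z}r_{|k|}.$$

**Lemma 2.1.**

1. The $\rho_j$ are nonincreasing and the $D_j$ are nondecreasing. Hence $r_n$ decays at least geometrically, $\Gamma<\infty$, and $I=\lim D_j\in(0,\infty]$ exists.
2. If $I<\infty$, then $\sum_jD(f_j\|f_{j-1})\le I$ and $f_j\to f_\infty$ in $L^1$ for some density $f_\infty$. Let $\ell_\infty=\log(f_\infty/g)$ and $Z=\ell_\infty(X)$ with $X\sim f_\infty$. Then $Z_j\Rightarrow Z$, $\mathsf EZ=I$, and
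$$\mathsf P(Z_j>x)\le2\,\mathsf P(Z>x-\log2).\tag{1}$$
Moreover, for each $j$ some Markov kernel maps the pair $(g,f_\infty)$ to $(g,f_j)$.

*Proof.* For $c>0$, the quantity $\mathsf E_g(e^{\ell_j}-c)^+$ is the maximum of $\int_U(f_j-cg)$ over upper half-lines $U$. It is therefore nondecreasing in $j$. So the $g$-laws of $e^{\ell_j}$ increase in convex order, which gives part 1.

For $i\ge j$, stochastic ordering gives $D(f_i\|f_j)=D_i-\mathsf E_{f_i}\ell_j\le D_i-D_j$. This gives the summability and, by Pinsker's inequality, the $L^1$ convergence. Consequently $Z_j\Rightarrow Z$, and the convex order extends to $j=\infty$. Thus $\mathsf EZ\ge I$, and Fatou's lemma gives equality. Next,
$$\tfrac12\mathsf P(Z_j>\log2c)\le\mathsf E_g(e^{\ell_j}-c)^+\le\mathsf E_g(e^{\ell_\infty}-c)^+\le\mathsf P(Z>\log c),$$
which is (1). By Blackwell's theorem for dichotomies [1], convex ordering of the likelihood ratios implies that the kernel exists. ∎

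The Cesàro condition of [2] thus says exactly that $I<\infty$. Our $o(1)$ results use the following assumption.

**Assumption A.** $I<\infty$, and $Z$ is not concentrated on any set $d\mathbb Z$.

### 2.2 Change Point Model

For $k\in\mathbb Z\cup\{\infty\}$, let $\mathsf P_k$ make the variables $(X_i)_{i\in\mathbb Z}$ independent with $X_i\sim f_{i-k}$. The change point is some $\nu\ge1$, and only $X_1,X_2,\dots$ are observed. The other variables are a device for the analysis. Put
$$L_n^k=\prod_{i=k}^n\frac{f_{i-k}(X_i)}{g(X_i)},\qquad \Lambda_k^M=\prod_{i<M}\frac{f_{i-k}(X_i)}{f_i(X_i)}.$$

Suppose $I<\infty$. Kakutani's theorem [8] states that product measures with equivalent factors and summable squared Hellinger distances are equivalent. By Lemma 2.1, the $\mathsf P_k$ with $k\in\mathbb Z$ are therefore equivalent, and
$$\Lambda_k^M\to\Lambda_k:=d\mathsf P_k/d\mathsf P_0\in(0,\infty)\quad\text{a.s. as }M\to\infty.$$
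By independence, $\mathsf E_0(\Lambda_k^M)^{1/2}\le r_{|k|}$ for $M\ge|k|$. Hence, for $M\ge J$,
$$\mathsf E_0\Big(\sum_{|k|\le J}\Lambda_k^M\Big)^{1/2}\le\Gamma,\qquad \mathsf E_0\Big(\sum_k\Lambda_k\Big)^{1/2}\le\Gamma.\tag{2}$$
So $\pi_k=\Lambda_k/\sum_i\Lambda_i$ is well defined. It is the posterior of the change point under a flat prior, given the entire sequence.

Let $\theta$ be the shift $(\theta X)_i=X_{i+1}$. For a function $u$ of the sequence, write $u_k=u\circ\theta^k$ and $\psi_u=\sum_ku_k\pi_k$. Since $\pi_i\circ\theta^k=\pi_{i+k}$, the function $\psi_u$ is shift invariant. If $u\ge0$, $\psi$ is shift invariant, and $\psi u$ is nonnegative or integrable, then
$$\mathsf E_0[\psi\,\psi_u]=\mathsf E_0[\psi u].\tag{3}$$
Indeed, $\mathsf E_0[\psi u_k\pi_k]=\mathsf E_k[\psi u_k\pi_0]=\mathsf E_0[\psi u\pi_{-k}]$, and we sum over $k$.

### 2.3 Problem Formulation

Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and possibly by independent randomization. For a stopping time $\tau\ge1$, define
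$$\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],$$
$$\mathrm{CADD}(\tau)=\sup_{\nu\ge1}\mathsf E_\nu[\tau-\nu+1\mid\tau\ge\nu].$$
The second supremum is over $\nu$ with $\mathsf P_\infty(\tau\ge\nu)>0$. We add one to Pollak's delay so that both criteria count the same observations.

The minimax delays $V_L(\gamma)$ and $V_P(\gamma)$ are the infima of WADD and CADD subject to $\mathsf E_\infty\tau\ge\gamma$. Clearly $V_P\le V_L$. Truncating $\tau$ increases neither delay, so we may assume $\mathsf E_\infty\tau<\infty$.

## 3. Candidate Algorithm: Weighted EX-CUSUM

Let $\Phi$ be the set of bounded functions $\varphi(X_{-m},\dots,X_{m-1})$, with $m\ge1$ arbitrary. For $\varphi\in\Phi$, put $c=\sup|\varphi|$. Set $\varphi_{k,n}=\varphi_k$ if $m<k\le n-m+1$, that is, if the window around $k$ has been observed by time $n$. Otherwise set $\varphi_{k,n}=c$. The proposed rule is
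$$W_n^\varphi=\max_{1\le k\le n}\big(\log L_n^k+\varphi_{k,n}\big),\qquad \tau_\varphi(A)=\inf\{n\ge1:W_n^\varphi>A\}.$$
The choice $\varphi=0$ gives the EX-CUSUM rule $\tau_{ec}(A)$ of [2]. In general, each candidate change point receives a bonus that depends on the data near it. The cost of the bonus in false alarms will turn out to be
$$p(\varphi)=\mathsf E_0\max_k e^{\varphi_k}\pi_k.$$

Call $(X_i)_{i<0}$ the *past*, and let $\bar\varphi=\mathsf E_0[\varphi\mid\text{past}]$. Let $\mathcal W$ be the set of bounded functions $w\ge0$ of the past with $\mathsf E_0w=1$. With $0\log0=0$, define
$$K(w)=\mathsf E_0\Big[w\log\sum_kw_k\Lambda_k\Big].$$
The three constants of this paper are
$$K_P=K(1),\qquad K_L=\inf_{w\in\mathcal W}K(w),\qquad K_C=\mathsf E_0\log\max_{k\ge0}\Lambda_k-\log p(0).$$
We have $K(w)\ge\mathsf E_0[w\log w]\ge0$, and (2) gives $K_P\le2\log\Gamma$. By (3), $K_P=-\mathsf E_0\sum_k\pi_k\log\pi_k$.

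A weight $w$ represents an adversary who chooses the change point after seeing the past. This view of Lorden's criterion is due to Ritov [16] and Moustakides [14].

## 4. Asymptotic Lower Bound on the Performance

The lower bounds in [2, 9, 10] select one change point and sacrifice a fraction of $\log\gamma$ in a change of measure. To avoid this loss, we average over change points and compare every rule with a one-sided test.

For the walk started at age $j$, put
$$S_n^{(j)}=Z_j+\dots+Z_{j+n-1},\qquad \sigma_j(a)=\inf\{n\ge0:S_n^{(j)}>a\}.$$
Let $t_j(a)=\mathsf E\sigma_j(a)$ and $t=t_0$, and let $\chi_j(a)=S^{(j)}_{\sigma_j(a)}-a$ be the overshoot. When $I<\infty$, the index $j=\infty$ refers to i.i.d. increments distributed as $Z$.

Since $\mathsf Ee^{-Z_j/2}=\rho_j$ is nonincreasing, for every $j$ and every real $a$,
$$\mathsf P(\sigma_j(a)>n)\le\mathsf P(S_n^{(j)}\le a)\le e^{a/2}r_n.\tag{4}$$
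With the strong Markov property, this gives a constant $C$ independent of $j$ such that
$$t_j(a)\le C(1+a^+),\qquad |t_j(a)-t_j(b)|\le C(1+|a-b|).\tag{5}$$

### 4.1 A Bound for Every Exploding Process

Fix $\tau$ with $N=\mathsf E_\infty\tau<\infty$ and $\mathrm{CADD}(\tau)<\infty$. Make the change point random by setting
$$\mathsf Q(\nu=k,\ \cdot\ )=\mathsf P_k(\ \cdot\ \cap\{\tau\ge k\})/N,\qquad k\ge1.$$
This is the averaging behind the i.i.d. lower bound in [20].

Under $\mathsf Q$, put $T=\tau-\nu+1$ and $S_n=\log L^\nu_{\nu+n-1}$. Functions such as $w$, $\varphi_k$ and $\Lambda_k^M$ are evaluated at $\theta^\nu X$. Given $\nu$ and everything before time $\nu$, the walk $S$ is distributed as $S^{(0)}$, and $T$ is a stopping time of the post-change data. Finally, let
$$R^w=\sum_{k=1}^\tau w(\theta^kX)L_\tau^k.$$

**Lemma 4.1.**

1. $\mathsf E_{\mathsf Q}T\le\mathrm{CADD}(\tau)$, and $\mathsf E_{\mathsf Q}[wT]\le\mathrm{WADD}(\tau)\,\mathsf E_{\mathsf Q}w$ for $w\in\mathcal W$.
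2. $\mathsf E_{\mathsf Q}[w/R^w]=1/N$ for strictly positive $w\in\mathcal W$.
3. $\mathsf E_{\mathsf Q}e^{-S_T/2}\le\sqrt{\Gamma/N}$, and
$$\mathsf E_{\mathsf Q}\sum_{1\le k\le\tau,\ |k-\nu|>J}\sqrt{L_\tau^k/L_\tau^\nu}\le2\sum_{d>J}r_d.$$
4. $\mathsf Q(\nu\le J)\le J/N$. The $\mathsf Q$-law of $(X_{\nu+i})_{i\ge-J}$ is at most $1+J/N$ times the $\mathsf P_0$-law of $(X_i)_{i\ge-J}$.

*Proof.* Part 1 follows from the definitions, since $\{\tau\ge k\}\in\mathcal F_{k-1}$.

For nonnegative variables $u(k)$ determined by time $\tau$, the likelihood ratio identity gives
$$\mathsf E_{\mathsf Q}u(\nu)=\frac1N\,\mathsf E_\infty\sum_{k=1}^\tau L_\tau^k\,u(k).\tag{6}$$
This proves part 2.

For $d\ge0$, the process $(L_n^kL_n^{k+d})^{1/2}$, $n\ge k+d-1$, is a $\mathsf P_\infty$-supermartingale. Therefore
$$\mathsf E_\infty\big[(L_\tau^kL_\tau^{k+d})^{1/2};\ \tau\ge k+d\big]\le\mathsf E_\infty\big[(L^k_{k+d-1})^{1/2};\ \tau\ge k\big]=r_d\,\mathsf P_\infty(\tau\ge k).$$
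The sum over $k$ is at most $Nr_d$. With (6), this proves the second claim of part 3. It also gives $\mathsf E_\infty\big(\sum_k\sqrt{L_\tau^k}\big)^2\le N\Gamma$. The first claim follows by Cauchy–Schwarz, because $\mathsf E_{\mathsf Q}e^{-S_T/2}=N^{-1}\mathsf E_\infty\sum_k\sqrt{L_\tau^k}$.

For part 4, note that $\mathsf Q(\nu=k)\le1/N$. Enlarge $\{\tau\ge k\}$ to $\{\tau\ge k-J\}$, which is independent of $(X_i)_{i\ge k-J}$, and use $\sum_{k\ge1}\mathsf P_\infty(\tau\ge k-J)=N+J$. ∎

**Theorem 4.2.** For every exploding process, every $\gamma\ge1$ and every $x\ge0$,
$$V_P(\gamma)\ge t(\log\gamma-x)-\sum_{n\ge0}\min\{1,\ e^{-x/2}\sqrt\Gamma\,r_n\}.\tag{7}$$
The rule $\tau_{ec}(\log\gamma)$ meets the false alarm constraint and satisfies
$$\mathrm{WADD}(\tau_{ec}(\log\gamma))\le t(\log\gamma)\le V_P(\gamma)+\sum_{n\ge0}\min\{1,\sqrt\Gamma\,r_n\}.$$

*Proof.* Let $N\ge\gamma$ and $b=\log\gamma-x$. Under $\mathsf Q$, let $T'=\inf\{n\ge T:S_n>b\}$. Then $\mathsf E_{\mathsf Q}T'\ge t(b)$. By (4) and Lemma 4.1(3),
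$$\mathsf Q(T'-T>n)\le r_n\,\mathsf E_{\mathsf Q}e^{(b-S_T)/2}\le e^{-x/2}\sqrt\Gamma\,r_n.$$
Summing over $n$ and using Lemma 4.1(1) proves (7).

The false alarm bound is [2, Theorem 5.2], and is also contained in Theorem 5.1 below. The delay bound holds because $W_n^0\ge\log L_n^\nu$ for $n\ge\nu$. ∎

### 4.2 Renewal Theory for Exploding Processes

**Assumption A is in force from now on, unless stated otherwise.**

We use two classical facts about non-arithmetic i.i.d. walks with finite positive mean [17, Chapter VIII]. As $y\to\infty$, the overshoot $\chi_\infty(y)$ converges in law to a variable $\chi$ with a continuous distribution, and $t_\infty(y+x)-t_\infty(y)\to x/I$. Put
$$\zeta=\mathsf Ee^{-\chi},\qquad\lambda=\frac1{I\zeta},\qquad v_j(a)=\inf_T\mathsf E\big[T+\lambda e^{a-S_T^{(j)}}\big].$$
The infimum is over finite, possibly randomized stopping times $T\ge0$. For $j=\infty$ this is the classical one-sided Bayes testing problem [3, 12].

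**Lemma 4.3.** For fixed $j<\infty$, the following hold as $a\to\infty$.

1. $\chi_j(a)\Rightarrow\chi$.
2. $j+t_j(a-x)-t(a)\to(G_j-x)/I$, locally uniformly in $x$. The left side is bounded in absolute value by $C_j(1+|x|)$.
3. $\liminf\,[v_j(a)-t_j(a)]\ge1/I$. In particular, $v_j-t_j$ is bounded below on $\mathbb R$.

*Proof.* By (4) and the strong Markov property, the walk visits any unit interval at most $e^{1/2}\Gamma$ times in expectation. Together with (1), this gives, for $a,x\ge0$,
$$\mathsf P(\chi_j(a)>x)\le2e^{1/2}\Gamma\sum_{i\ge0}\mathsf P(Z>x+i-\log2).\tag{8}$$
So the overshoots are tight.

Fix $B,\varepsilon>0$. Let $\eta=\sigma_j(a-B)$ and $y=a-S_\eta^{(j)}\le B$. Generate the increments after $\eta$, and those of an i.i.d. walk, by applying quantile functions to the same uniform variables, independent of $(\eta,y)$. As $a\to\infty$ we have $\eta\to\infty$. Since $Z_i\Rightarrow Z$, for each $n$ the first $n$ partial sums of the two walks differ by less than $\varepsilon$ with probability tending to one.

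The passage times have uniformly geometric tails by (4). Hence, for fixed $x\ge0$,
$$\mathsf Et_\infty(y+x-\varepsilon)-o(1)\le t_j(a+x)-\mathsf E\eta\le\mathsf Et_\infty(y+x+\varepsilon)+o(1).\tag{9}$$
Also, $|\chi_j(a)-\chi_\infty(y-\varepsilon)|\le2\varepsilon$ outside an event of probability $\mathsf P(\chi_\infty(y-\varepsilon)\le2\varepsilon)+o(1)$.

By (8), $y\to\infty$ in probability as $B\to\infty$, uniformly in $a\ge B$. Let $a\to\infty$, then $B\to\infty$, then $\varepsilon\to0$. This proves part 1. By (5) and (9), it also proves $t_j(a+x)-t_j(a)\to x/I$.

The times $\sigma_0(a)$ and $\inf\{n\ge j:S_n^{(0)}>a\}$ agree unless $\sigma_0(a)<j$. On that event, $a-S_j^{(0)}\le\sum_{i<j}|Z_i|$. So by (5) and dominated convergence,
$$t(a)=\mathsf E\big[j+t_j(a-S_j^{(0)})\big]+o(1).$$
Since $t_j(a-x)-t_j(a-S_j^{(0)})\to(S_j^{(0)}-x)/I$, with domination supplied by (5), part 2 follows. The convergence is locally uniform by monotonicity in $x$.

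For part 3, first take $j=\infty$. As a function of $z=e^y$, $v_\infty(y)$ is concave and at most $\lambda z$. It equals $\lambda z$ for $z\le1/\lambda$, and it is at most $t_\infty(y)+\lambda$. So the stopping set $\{v_\infty(y)=\lambda e^y\}$ is a half-line $(-\infty,y^*]$ with $y^*$ finite. Iterating the dynamic programming equation and applying Fatou's lemma shows that it is optimal to stop once the walk reaches $y-y^*$. Thus, as $y\to\infty$,
$$v_\infty(y)-t_\infty(y)\to(e^{y^*}-y^*)/I\ge1/I.\tag{10}$$

Next, $v_i\ge v_\infty$ for all $i$. Indeed, the kernels of Lemma 2.1 let us simulate any rule for $f_i,f_{i+1},\dots$ from i.i.d. $f_\infty$ data. The simulation has the same mean and the same probability $\alpha$ of ever stopping under $g$. The quantity $\mathsf Ee^{-S_T}$ equals $\alpha$ for the original rule and is at most $\alpha$ for the simulation.

Finally, for large $B$, (5) gives $t_i(x)+\lambda\le\lambda e^x$ for all $i$ and all $x\ge B$. So replacing $T$ by $\sigma_j(a)$ on $\{T<\eta\}$ does not increase the cost. Therefore $v_j(a)\ge\mathsf E[\eta+v_\infty(y)]$, and (9) yields
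$$v_j(a)-t_j(a)\ge\mathsf E[v_\infty(y)-t_\infty(y+\varepsilon)]-o(1).$$
The integrand is bounded below. Apply (10) and take limits in the same order as before. ∎

### 4.3 The Sharp Lower Bound

We first show that, whatever rule is used, only candidates near the true change point matter at the time of the alarm. Given $\delta\in(0,1)$ and integers $M>J$, let $\mathcal G$ be the event on which

- $\nu>M$ and $T\ge M$;
- $|\log\Lambda_k^n-\log\Lambda_k^M|\le\delta$ for all $|k|\le J$ and $n\ge M$;
- $\sum_{1\le k\le\tau,\ |k-\nu|>J}L_\tau^k\le\delta L_\tau^\nu$.

On this event, $L^{\nu+k}_{\nu+n-1}=e^{S_n}\Lambda_k^n$ for $|k|\le J$ and $n\ge M$.

**Lemma 4.4.** For fixed $M$, $\mathsf Q(T<M)\to0$ as $N\to\infty$, uniformly in $\tau$. Given $\delta$, we have $\mathsf Q(\mathcal G)\ge1-\delta$ when first $J$, then $M$, and then $N$ are large enough, again uniformly in $\tau$.

*Proof.* By Lemma 4.1(3), $\mathsf Q(S_T\le\frac12\log N)\le\sqrt\Gamma N^{-1/4}$. Also, $\mathsf Q(\max_{n<M}S_n>\frac12\log N)\to0$. This proves the first claim.

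The third condition fails with probability at most $2\delta^{-1/2}\sum_{d>J}r_d$, by Lemma 4.1(3). The remaining conditions follow from Lemma 4.1(4) and the almost sure convergence of $\log\Lambda_k^n$. ∎

**Theorem 4.5.** As $\gamma\to\infty$,
$$V_L(\gamma)\ge t(\log\zeta\gamma)-K_L/I-o(1),\qquad V_P(\gamma)\ge t(\log\zeta\gamma)-K_P/I-o(1).$$

*Proof.* Let $w\in\mathcal W$ depend on finitely many coordinates, with $1/\beta\le w\le\beta$. Put $a=\log\zeta\gamma$ and let $N\ge\gamma$. All $o(1)$ terms below are uniform in $\tau$.

Fix $B>0$, and take $\delta,J,M$ as in Lemma 4.4. Define
$$Y=\log\sum_{|k|\le J}w_k\Lambda_k^M,\qquad T'=\inf\{n\ge T\vee M:S_n>a-B\}.$$
Since $e^{-S_n/2}$ is a supermartingale, Lemma 4.1(3) gives $\mathsf E_{\mathsf Q}e^{(a-S_{T\vee M})/2}\le\sqrt\Gamma$. By (4) and Lemma 4.4,
$$\mathsf E_{\mathsf Q}(T'-T)\le\Gamma^{3/2}e^{-B/2}+o(1).\tag{11}$$

On $\mathcal G$ we have $S_{T'}\ge S_T$ and $R^w\le(e^\delta+\beta^2\delta)e^{S_T+Y}$. Everywhere we have $we^{a-Y-S_{T'}}\le e^B$, because $e^Y\ge w$. Using Lemma 4.1(2) and $e^a/N\le\zeta$, we get
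$$\mathsf E_{\mathsf Q}\big[we^{a-Y-S_{T'}}\big]\le(e^\delta+\beta^2\delta)\zeta+\delta e^B.\tag{12}$$

The variables $w$, $Y$ and $S_M$ are determined by a fixed window of data ending with the $M$th post-change observation. Conditioning at that time gives
$$\begin{aligned}
\mathsf E_{\mathsf Q}\big[w\big(T'+\lambda e^{a-Y-S_{T'}}-t(a)\big)\big]
&\ge\mathsf E_{\mathsf Q}\big[w\big(M+v_M(a-Y-S_M)-t(a)\big)\big]\\
&\ge I^{-1}\mathsf E_0[w(1+G_M-S_M-Y)]-o(1)\\
&=I^{-1}(1-\mathsf E_0[wY])-o(1).
\end{aligned}$$
The second step uses Lemma 4.3(2,3), Lemma 4.1(4) and Fatou's lemma. The integrand is bounded below by a constant multiple of $-(1+|Y|+|S_M|)$, which is integrable by (2). The last step uses the independence of $w$ and $S_M$.

Combining this with (11), (12) and Lemma 4.1(1), we obtain
$$(\mathrm{WADD}(\tau)-t(a))\,\mathsf E_{\mathsf Q}w\ge-\frac{\mathsf E_0[wY]+e^\delta-1+\beta^2\delta}{I}-\lambda\delta e^B-\beta\Gamma^{3/2}e^{-B/2}-o(1).$$
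Let $\gamma\to\infty$, so that $\mathsf E_{\mathsf Q}w\to1$. Then let $M\to\infty$ and $J\to\infty$, so that $\mathsf E_0[wY]\to K(w)$ by (2). Finally let $\delta\to0$ and $B\to\infty$. This gives
$$\liminf\,[V_L(\gamma)-t(a)]\ge-K(w)/I.$$
For $w=1$, the same argument applies to CADD and proves the bound on $V_P$.

For general $w\in\mathcal W$, apply the result to $w^{(n)}=(1-\frac1n)\mathsf E_0[w\mid X_{-n},\dots,X_{-1}]+\frac1n$. These weights converge boundedly and a.s. to $w$. The integrand of $K(w^{(n)})$ lies between $w^{(n)}\log w^{(n)}$ and $w^{(n)}\log(\|w\|_\infty\sum_k\Lambda_k)$. Hence $K(w^{(n)})\to K(w)$. Taking the infimum over $w$ completes the proof. ∎

## 5. Optimality of the Weighted EX-CUSUM Algorithm

### 5.1 Controlling the False Alarm

We compute the false alarm rate under the post-change laws. This method, and the ratio of a maximum to a sum that it produces, go back to Yakir [21] and Siegmund and Yakir [18]. Freezing the correction term at age $M$ is the usual device of nonlinear renewal theory [17].

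**Theorem 5.1.** Let $\varphi\in\Phi$. For every exploding process, $e^{A-c}\le\mathsf E_\infty\tau_\varphi(A)<\infty$. Under Assumption A,
$$\mathsf E_\infty\tau_\varphi(A)\sim\frac{e^A}{\zeta\,p(\varphi)},\qquad A\to\infty.$$

*Proof.* For some $n$ we have $\mathsf P_\infty(\log L_n^1>A+c)>0$. Considering disjoint blocks of length $n$ shows that $N<\infty$. The delay is finite by (5). Lemma 4.1(2) with $w=1$ now gives
$$e^A/N=\mathsf E_{\mathsf Q}[e^A/R^1].$$
The integrand is at most $e^c$, which proves the first claim.

Take $\delta\le e^{-2c}$ and $M\ge J+m$ in Lemma 4.4. Put
$$Y=\max_{|k|\le J}(\varphi_k+\log\Lambda_k^M),\qquad\Sigma=\sum_{|k|\le J}\Lambda_k^M,$$
$$T^*=\inf\{n\ge M:S_n>A-Y-\delta\}.$$
Let $\chi^*$ be the overshoot at $T^*$.

On $\mathcal G$ we have $W^\varphi_{\nu+n-1}\ge S_n+Y-\delta$ for all $n\ge M$. We also have $W^\varphi_\tau\le S_T+Y+\delta$, since $Y\ge-c\ge c+\log\delta$. Hence
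$$T=T^*\quad\text{on }\mathcal G\cap\{\chi^*>2\delta\}.\tag{13}$$
On this event, $e^A/R^1$ is within a factor $e^{\pm2\delta}$ of $e^{-\chi^*}e^Y/\Sigma$. Both quantities are always at most $e^c$.

By Lemmas 4.1(4) and 4.3(1), $(Y,\Sigma,\chi^*)$ converges in law as $A\to\infty$. In the limit, $(Y,\Sigma)$ has its $\mathsf P_0$-law, and $\chi^*$ is an independent copy of $\chi$. Letting $M\to\infty$, $J\to\infty$ and $\delta\to0$ in turn gives $e^A/N\to\zeta p(\varphi)$. ∎

### 5.2 Delay Analysis

**Theorem 5.2.** For $\varphi\in\Phi$, as $A\to\infty$,
$$\mathrm{WADD}(\tau_\varphi(A))\le t(A)-\frac{\operatorname{ess\,inf}\bar\varphi}{I}+o(1),\qquad \mathrm{CADD}(\tau_\varphi(A))\le t(A)-\frac{\mathsf E_0\varphi}{I}+o(1).$$

*Proof.* Write $\tau=\tau_\varphi(A)$. Keeping only the candidate $k=\nu$ shows that the delay is at most $\inf\{n\ge m:S_n>A-\varphi(\theta^\nu X)\}$. Since $\varphi$ is bounded, Lemma 4.3(2) gives, for $\nu>m$,
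$$\mathsf E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}]\le t(A)-\bar\varphi(\theta^\nu X)/I+o(1),\tag{14}$$
uniformly in $\nu$ and in the data. For $\nu\le m$, the same bound holds with $c$ in place of $\bar\varphi$. This proves the first claim.

For the second, let $s_n=\mathsf P_\infty(\tau>n)$. An alarm at time $n$ requires $\log L_n^{n-d+1}>A-c$ for some $d$. That event is independent of $\{\tau>n-d\}$, so Markov's inequality gives
$$s_{n-1}-s_n\le e^{(c-A)/2}\sum_{d=1}^nr_ds_{n-d}.$$
Choose $q\in(0,1)$ with $\sum_dq^{-d}r_d<\infty$, and put $\varepsilon_A=e^{(c-A)/2}\sum_dq^{-d}r_d$. Once $\varepsilon_A\le1-q$, induction on $n$ gives $s_n\ge(1-\varepsilon_A)s_{n-1}\ge qs_{n-1}$.

The event $\{\tau\ge\nu-m\}$ is independent of $(X_{\nu-m},\dots,X_{\nu-1})$. Therefore conditioning on $\{\tau\ge\nu\}$ changes the law of this vector by at most $m\varepsilon_A$ in total variation. Averaging (14) completes the proof. ∎

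For EX-CUSUM we need the delay itself, including the help it receives from candidates later than $\nu$.

**Theorem 5.3.** As $A\to\infty$,
$$\mathrm{WADD}(\tau_{ec}(A))=\mathrm{CADD}(\tau_{ec}(A))=t(A)-\frac1I\,\mathsf E_0\log\max_{k\ge0}\Lambda_k+o(1).$$

*Proof.* Discarding the candidates before $\nu$ can only postpone the alarm. So both delays equal $\mathsf E_1T$, where $T=\tau_{ec}(A)$.

Under $\mathsf P_1$, the process $(L_n^{1+d}/L_n^1)^{1/2}$, $n\ge d$, is a supermartingale with initial mean $r_d$. Hence
$$\mathsf E_1\big[(L_T^{1+d}/L_T^1)^{1/2};\ T>d\big]\le r_d.$$
Summing over $d\ge0$ gives $\mathsf E_1e^{(A-S_T)/2}\le\Gamma$. Thus the proofs of Lemma 4.4 and (13) apply under $\mathsf P_1$, with $0\le k\le J$ and without the condition $\nu>M$.

Take $Y=\max_{0\le k\le J}\log\Lambda_k^M\ge0$ and $T^*$ as before. Then
$$\mathsf P_1(T\ne T^*)\le\delta':=\delta+\mathsf P(\chi\le2\delta)+o(1).$$
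Both $T\vee M$ and $T^*$ are at most $T^\circ=\inf\{n\ge M:S_n>A\}$. By (4), (2) and the moment bound above, each of $T^\circ-T\vee M$ and $T^\circ-T^*$ exceeds $n$ with probability at most $2\Gamma r_n$. Consequently,
$$\mathsf E_1|T-T^*|\le M\,\mathsf P_1(T<M)+2\sum_{n\ge0}\min\{\delta',2\Gamma r_n\}.$$
Lemma 4.3(2) gives $\mathsf E_1T^*=t(A)-(\mathsf E_0Y+\delta)/I+o(1)$. Let $A$, $M$ and $J$ tend to infinity in turn, using (2), and then let $\delta\to0$. ∎

### 5.3 Choosing the Weights

The next lemma shows that the best bonus $\varphi$ matches the worst adversary $w$.

**Lemma 5.4.**
$$\sup_{\varphi\in\Phi}\{\mathsf E_0\varphi-\log p(\varphi)\}\ge K_P,\qquad \sup_{\varphi\in\Phi}\{\operatorname{ess\,inf}\bar\varphi-\log p(\varphi)\}\ge K_L.$$

*Proof.* The definition of $p$ makes sense for any measurable $\varphi$. Bounding a maximum by a sum and using (3) gives
$$p(\varphi')\le p(\varphi)+\mathsf E_0(e^{\varphi'}-e^\varphi)^+.\tag{15}$$

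Let $w\ge0$ be a bounded function of the past with mean $s>0$, and put $\varphi^*=\log\sum_kw_k\Lambda_k$. Then $e^{\varphi_k^*}\pi_k=\psi_w$ for every $k$. So $p(\varphi^*)=s$ and $\mathsf E_0[w\varphi^*]=K(w)$. Approximate $\varphi^*$ by clipping it to a large bounded interval and then taking conditional expectations given $X_{-m},\dots,X_{m-1}$. By (15) and dominated convergence,
$$\inf_{\varphi\in\Phi}\{p(\varphi)-\mathsf E_0[w\varphi]\}\le s-K(w).\tag{16}$$
Taking $w=1$ and using $\log p\le p-1$ proves the first claim.

Now put $F(\varphi,w)=p(\varphi)+\mathsf E_0[w(K_L-\varphi)]$. Since $K(w)=s\log s+sK(w/s)\ge s\log s+sK_L$, inequality (16) gives
$$\inf_\varphi F(\varphi,w)\le s-s\log s\le1.$$
The bound $1$ also holds for $w=0$.

Fix $\varepsilon\in(0,1)$. The function $F$ is convex in $\varphi$. It is affine and weak\* continuous in $w$ on the weak\* compact convex set of functions of the past with $0\le w\le\varepsilon^{-2}$. Under these hypotheses, Fan's minimax theorem [4] allows the infimum and the maximum to be exchanged. So some $\varphi\in\Phi$ satisfies
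$$p(\varphi)+\varepsilon^{-2}\,\mathsf E_0(K_L-\bar\varphi)^+\le1+\varepsilon.$$
The event $\{\bar\varphi<K_L-\varepsilon\}$ then has probability at most $2\varepsilon$. By independence, it depends on finitely many past coordinates. Replace $\varphi$ by the constant $K_L$ on this event. The new function lies in $\Phi$ and has $\bar\varphi\ge K_L-\varepsilon$. By (15), it has $p\le1+\varepsilon+2\varepsilon e^{K_L}$. Let $\varepsilon\to0$. ∎

### 5.4 Asymptotic Optimality up to a Vanishing Term

We can now state the main result.

**Theorem 5.5.** Under Assumption A, as $\gamma\to\infty$,
$$V_L(\gamma)=t(\log\zeta\gamma)-\frac{K_L}{I}+o(1),\qquad V_P(\gamma)=t(\log\zeta\gamma)-\frac{K_P}{I}+o(1).$$
Each value is attained up to $o(1)$ by a weighted EX-CUSUM rule that meets the false alarm constraint, with $\varphi$ depending on $\gamma$.

If $A_\gamma$ is the smallest threshold with $\mathsf E_\infty\tau_{ec}(A_\gamma)\ge\gamma$, then
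$$\mathrm{WADD}(\tau_{ec}(A_\gamma))-V_L(\gamma)\to\frac{K_L-K_C}{I},\qquad \mathrm{CADD}(\tau_{ec}(A_\gamma))-V_P(\gamma)\to\frac{K_P-K_C}{I}.$$

*Proof.* The function $A\mapsto\mathsf E_\infty\tau_\varphi(A)$ is nondecreasing and right-continuous. By Theorem 5.1, the smallest feasible threshold is $A=\log\zeta\gamma+\log p(\varphi)+o(1)$. By Lemma 4.3(2),
$$t(A)=t(\log\zeta\gamma)+\log p(\varphi)/I+o(1).$$
Theorem 5.2 and Lemma 5.4 therefore give, for each criterion and each $\varepsilon>0$, a fixed $\varphi$ whose delay is eventually within $\varepsilon$ of the lower bound in Theorem 4.5. Letting $\varepsilon$ decrease sufficiently slowly with $\gamma$ proves the expansions and their attainment. The last claim follows by taking $\varphi=0$ and using Theorem 5.3. ∎

For i.i.d. post-change data, $K_P$ is the constant $C_\infty$ of [20], and $K_L=K_C$ by [13]. We show next that the latter equality fails for a large class of exploding processes.

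### 5.5 EX-CUSUM Is Not Exactly Optimal

Let $H=\sum_{j\ge1}\operatorname{ess\,sup}h_j\in[0,\infty]$.

**Theorem 5.6.** Suppose that Assumption A holds and that
$$\mathsf P_g\big(\ell_\infty(X)<0<\ell_0(X)+H\big)>0.\tag{17}$$
Then $K_C<K_L$. Hence, for all large $\gamma$, no threshold makes EX-CUSUM optimal in either formulation. Condition (17) holds in each of the following cases:

1. some $h_j$ with $j\ge1$ is essentially unbounded above;
2. the densities are Lebesgue densities on an interval, $\ell_0$ is continuous, and some $h_j$ with $j\ge1$ is strictly increasing.

*Proof.* We use Harris's inequality [5]: under a product measure, increasing events are positively correlated. For $k>0$, $\Lambda_k$ is a nonincreasing function of $X_0,X_1,\dots$ and is independent of the past.

*Step 1: what equality would imply.* Put
$$\psi=\max_k\pi_k,\qquad\Lambda^+=\max_{k\ge0}\Lambda_k,\qquad\Delta=\log\big(\max_k\Lambda_k/\Lambda^+\big)\ge0.$$
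For $w\in\mathcal W$, identity (3) and the independence of $w$ and $\Lambda^+$ give
$$K(w)-K_C=\mathsf E_0\Big[\psi_w\log\frac{\psi_w}{\psi/p(0)}\Big]+\mathsf E_0[w\Delta].$$
The first term is a relative entropy between probability densities, so both terms are nonnegative.

Suppose $K_L=K_C$. Then both terms tend to zero along a minimizing sequence $w^{(n)}$. By Pinsker's inequality, $\psi_{w^{(n)}}\to\psi/p(0)$ in $L^1$. The sequence is uniformly integrable, because $\mathsf E_0[w\log w]\le K(w)$. Let $w$ be a weak $L^1$ limit point of $p(0)w^{(n)}$. It is a nonnegative function of the past.

By (3), the map $u\mapsto\psi_u$ is a linear contraction of $L^1$, so $\psi_w=\psi$. Also, $\mathsf E_0[w\min(\Delta,1)]=0$. Thus, almost surely,
$$\sum_kw_k\Lambda_k=\max_k\Lambda_k,\qquad\text{and}\qquad\max_k\Lambda_k=\Lambda^+\ \text{ on }\{w>0\}.\tag{18}$$

*Step 2: a bound on $w$.* Some index maximizes $\Lambda_k$ with positive probability. By equivalence of the shifted laws, so does the index $0$. Hence the increasing event $E=\{\Lambda^+=1\}$ has positive probability. On $E\cap\{w>0\}$, (18) gives $w\le1$ and $\Lambda_{-1}\le1$. Since $E$ is independent of the past, $w\le1$ a.s.

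Write $\log\Lambda_{-1}=\ell_0(X_{-1})+\xi$, where $\xi=\sum_{j\ge1}h_j(X_{j-1})$. For $H'<H$, the increasing event $\{\xi>H'\}$ has positive probability. Indeed, some partial sum exceeds $H'$ with positive probability. The independent remainder is nonnegative with positive probability, because its exponential has mean one.

By Harris's inequality, $E\cap\{\xi>H'\}$ has positive probability, and it is independent of the past. So $\ell_0(X_{-1})+H'\le0$ a.s. on $\{w>0\}$. With $U=\{\ell_0+H>0\}$, we conclude that $w_k\le\mathbf 1\{X_{k-1}\notin U\}$ for all $k$. By (18),
$$\sum_{k:\ X_{k-1}\notin U}\Lambda_k\ge1\quad\text{a.s.}\tag{19}$$

*Step 3: an event on which (19) fails.* The set $U$ is an upper set of positive measure. By Harris's inequality, for some $l$ the event
$$E'=\Big\{X_0,\dots,X_{l-1}\in U,\ \ \sum_{k>l}\Lambda_k<\tfrac12\Big\}$$
has positive probability.

Let $U'=U\cap\{\ell_\infty<0\}$. By (17), $\int_{U'}f_\infty<\int_{U'}g$. So for some $q<1$, we have $\int_{U'}f_j\le q^2\int_{U'}g$ for all large $j$. Let $E_n=\{X_{-n},\dots,X_{-1}\in U'\}$. For $k\ge n$, independence and Jensen's inequality give
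$$\mathsf E_0\big[\sqrt{\Lambda_{-k}}\mid E_n\big]\le r_{k-n}\prod_{j=k-n}^{k-1}\Big(\frac{\int_{U'}f_j}{\int_{U'}g}\Big)^{1/2}\le C'q^nr_{k-n},$$
with $C'$ independent of $k$ and $n$. Hence $\mathsf P_0\big(\sum_{k\ge n}\Lambda_{-k}\ge\frac12\mid E_n\big)\to0$, while $\mathsf P_0(E'\mid E_n)=\mathsf P_0(E')>0$.

For large $n$, the event $E_n\cap E'\cap\{\sum_{k\ge n}\Lambda_{-k}<\frac12\}$ therefore has positive probability. On it, the sum in (19) is less than one. This contradiction proves $K_C<K_L$.

*The two cases.* If $U$ has full measure, then (17) holds because $f_\infty\ne g$. This covers $H=\infty$, and so case 1.

In case 2 we may assume that $H<\infty$ and that $U$ does not have full measure. The set $U$ is nonempty because $H>0$. By continuity, $\ell_0+H$ vanishes at the left endpoint $x_0$ of $U$. Almost everywhere,
$$\ell_\infty\le\ell_0+H-(\operatorname{ess\,sup}h_j-h_j).$$
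Since $h_j$ is strictly increasing, the right side is negative just to the right of $x_0$. This gives (17). ∎

### 5.6 Gaussian Example

Let $g=\mathcal N(0,1)$ and $f_j=\mathcal N(\mu_j,1)$, where $0\le\mu_j\uparrow\mu\in(0,\infty]$. There are three regimes.

**Constant means.** EX-CUSUM is then the ordinary CUSUM, which solves Lorden's problem exactly [13].

**Bounded, non-constant means.** This is the example of [2]. Assumption A holds with $I=\mu^2/2$, and case 1 of Theorem 5.6 applies. So the excess delay of the best calibrated EX-CUSUM tends to a strictly positive limit under both criteria. The weighted rule removes this excess.

For the profile $\mu_j=\arctan j$ used in [2], we can also expand $t$. Here $I=\pi^2/8$ and $D_j=I-\pi/(2j)+O(j^{-2})$. Hence $G_n=In-\frac\pi2\log n+c_0+o(1)$ for a constant $c_0$.

Write $\sigma=\sigma_0(a)$. By (8), the overshoots are uniformly integrable, so Wald's identity gives $\mathsf EG_\sigma=a+\mathsf E\chi+o(1)$. Moreover, $\mathsf E\log\sigma=\log(a/I)+o(1)$. The upper bound follows from Jensen's inequality and $t(a)\sim a/I$. The lower bound follows from Kolmogorov's inequality, which gives $\mathsf P(\sigma<(1-\varepsilon)a/I)=O(1/a)$. Theorem 5.5 now reads
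$$V_L(\gamma)=\frac8{\pi^2}\log\gamma+\frac4\pi\log\log\gamma+\frac{\log\zeta+\mathsf E\chi-c_0-\frac\pi2\log I-K_L}{I}+o(1).$$
The same formula holds for $V_P$ with $K_P$ in place of $K_L$.

**Unbounded means.** Now $I=\infty$, which [2] does not cover. We show that $\tau_{ec}(\log\gamma)$ is within $o(1)$ of both minimax delays. By Theorem 4.2, it suffices to prove that $t(a)-t(a-x)\to0$ for each $x>0$, since we may then let $x\to\infty$ in (7). By (5),
$$t(a)-t(a-x)\le C(1+x)\sum_n\mathsf P(a-x<S_n^{(0)}\le a).$$

When $G_n>0$, the density of $S_n^{(0)}$ at $s$ is $d(G_n,s)$, where
$$d(G,s)=(4\pi G)^{-1/2}e^{-(s-G)^2/(4G)}.$$
For $s>0$, this function of $G$ is unimodal with integral one, and its maximum tends to zero as $s\to\infty$. The points $G_n$ with $n\ge j$ are at least $D_j$ apart. Therefore
$$\sum_nd(G_n,s)\le1/D_j+(j+2)\max_Gd(G,s).$$
Letting $s\to\infty$ and then $j\to\infty$ proves the claim.

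## 6. Conclusions

We determined the minimax delays of Lorden and Pollak for exploding processes up to a vanishing term, under a first moment condition and a non-arithmetic condition. A weighted EX-CUSUM rule attains each of them to this accuracy. The unweighted rule is always within an explicit constant of the optimum, but it is not exactly optimal in general. The arithmetic case, the optimal rule at a fixed $\gamma$, and efficient numerical evaluation of $K_L$ and of the weights are not treated here.
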